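# Adaptivity and Marginal Information for Stochastic Packing Problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study how much must be known about item sizes in Stochastic Packing with $d$ unit-capacity constraints. Dean, Goemans and Vondrák approximate the adaptive optimum within $O(d)$ in general and within $O(\sqrt d)$ for set packing. They use only truncated mean sizes and the probability that each item fits alone, and they show that these data permit no better estimate. We ask what is gained if the joint distribution of every $k$ coordinates of each item is also known.

For general Stochastic Packing, these data determine the adaptive optimum within a worst-case factor of exactly $\Theta(1+(d-k)^2/d)$. The factor $d$ therefore survives even at $k=0.99d$. In contrast, $k=\lceil\sqrt d\rceil$ determines the non-adaptive optimum within a constant. For Stochastic Set Packing the factor is $\min\{\sqrt d,(d/k)^2\}$ up to $O(\log^2(2d/k))$, and it is $\Theta(\sqrt d)$ for all $k\le d^{3/4}/\log d$. The same bounds hold for the best policy that knows only these data.

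All results are information-theoretic and concern finitely supported sizes. The number of items is unrestricted, and our adaptive lower bounds use at least exponentially many in $d$.

## 1 Stochastic Packing with known marginals

We consider the Stochastic Packing problem of Dean, Goemans and Vondrák [7]. The size of an item is a random vector whose coordinates may be arbitrarily correlated. Even a 0/1 size has $2^d-1$ parameters, of which the algorithms in [7] use $d$. A natural way to strengthen them is to bring in correlations between pairs of coordinates, then triples, and so on. We determine how far this can go.

**Definition 1.1.** *An instance of General Stochastic Packing (GP) has finitely many items, with values $v_i\ge0$ and independent, finitely supported sizes $S(i)\in\mathbb R_+^d$. A policy attempts items one at a time and sees each size after the attempt. The run ends when the total size exceeds 1 in some coordinate, and the overflowing item earns nothing. In Stochastic Set Packing (SP), sizes lie in $\{0,1\}^d$ and are identified with sets.*

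*$ADAPT(I)$ is the largest expected value of a policy for instance $I$. $NONADAPT(I)$ is the largest expected value of a fixed ordering.*

**Definition 1.2.** *Two random vectors are $k$-equivalent if their restrictions to any set of at most $k$ coordinates have the same distribution. Two instances are $k$-equivalent if they have the same items and values, and each item has $k$-equivalent sizes and the same probability of fitting alone in both.*

**Definition 1.3.** *For $1\le k\le d$, the information gap is the supremum of $ADAPT(I)/ADAPT(I')$ over $k$-equivalent instances $I,I'$ in dimension $d$ with nonzero optima.*

By backward induction, the best continuation of a run depends only on the remaining items and capacity, and its value is monotone in both. We use two consequences throughout. First, private coins and side information about past items do not increase $ADAPT$. Second, after any history the expected further value is at most $ADAPT$. Logarithms are binary, and all implicit constants are absolute.

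### 1.1 Known results.

The greedy algorithm of [7, Theorem 4.1] is a $(6d+1)$-approximation for GP. For SP, [7, Lemma 3.2 and the proof of Theorem 5.1] give an LP value $\mathcal V\ge ADAPT$ and a fixed set earning at least $\mathcal V/(5.6\sqrt d)$. Both algorithms, and the values they guarantee, depend only on item values, truncated means and probabilities of fitting alone. So the information gap is $O(d)$ for GP and $O(\sqrt d)$ for SP.

The closest earlier result is [7, Section 6], which shows that these factors are tight when only mean sizes are known. The SP examples there are distinguished by pairs of coordinates, and the GP examples by the distribution of one coordinate. Later algorithms exploit sparse sizes [3], or use whole distributions together with extra capacity [5]. We know of no earlier study of the information gap for $k\ge2$.

The cost of knowing only one-dimensional marginals has been studied for other problems as the price of correlations [1]. Our $k$-equivalence is the $k$-wise indistinguishability of [6]. The classical result about it is due to Linial and Nisan [12]: if two families of $d$ events have the same probabilities for all intersections of at most $k$ events, then the probabilities of their unions differ by a factor $O(1+d/k^2)$.

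### 1.2 Our results.

An overflow is a union of $d$ events, so one might expect $k\approx\sqrt d$ to be enough. This is correct for non-adaptive policies and far from correct for adaptive ones. The table gives our bounds on the information gap. In its last row, $NONADAPT$ replaces $ADAPT$.

| | Lower bound | Upper bound | Gap is $O(1)$ iff |
|---|---|---|---|
| SP | $\Omega\big(\min\{\sqrt d,\frac{(d/k)^2}{\log^2(2d/k)}\}\big)$ | $O(\min\{\sqrt d,(d/k)^2\})$ | $k=\Omega(d)$ |
| GP | $\Omega(1+(d-k)^2/d)$ | $O(1+(d-k)^2/d)$ | $k=d-O(\sqrt d)$ |
| GP, non-adaptive | $\Omega(1+d/k^2)$ | $O(1+d/k^2)$ | $k=\Omega(\sqrt d)$ |

The adaptive lower bounds are proved in Sections 2 and 3. They apply to every relaxation built from the data of Definition 1.2, whatever its size. For instance, no strengthening of the LP of [7] by correlations of order $d^{3/4}/\log d$ improves its worst-case factor for set packing by more than a constant.

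The adaptive upper bounds rest on a coupling of $k$-equivalent vectors (Section 4), which lets one instance simulate another (Section 5). Section 6 extends both directions from estimating the optimum to choosing a policy. Section 7 derives the last row from [12].

For SP, a factor of at most $O(\log^2(2d/k))$ separates our bounds when $k>d^{3/4}/\log d$. We also do not determine the adaptive gaps for instances with polynomially many items.

## 2 Limitations for Stochastic Set Packing

We need two ingredients. The first is a rescaled version of Špalek's dual polynomial for OR [14], with one more point in its support.

**Lemma 2.1.** *There is a constant $C_0\ge1$ such that, for all integers $a\ge2$ and $q\ge2a$, there are $\sqrt{q/a}$-equivalent random subsets $U^0,U^1$ of a $q$-element set with*
$$\Pr[U^0\neq\emptyset]\le C_0/a,\qquad \Pr[U^1\ne\emptyset]=1,\qquad \mathbf E|U^0|=\mathbf E|U^1|\le C_0 .$$

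*Proof.* Let $n=\lfloor\sqrt{q/a}\rfloor$ and $Z=\{0,1,2a\}\cup\{ai^2:1\le i\le n\}$. For $y\in Z$, let $\omega(y)$ be proportional to $1/\prod_{z\in Z\setminus\{y\}}(y-z)$, with $\omega(0)=1$. By Lagrange interpolation, $\sum_y\omega(y)P(y)=0$ for every polynomial $P$ of degree at most $n+1$. Also $\omega(1)<0$. Using $\prod_{j\le n,\,j\ne i}|i^2-j^2|=(n-i)!\,(n+i)!/(2i^2)$, we get
$$|\omega(ai^2)|=\frac{4}{(ai^2-1)|i^2-2|}\cdot\frac{n!^2}{(n-i)!\,(n+i)!}\le\frac{16}{ai^4},$$
$$|\omega(2a)|=\frac1{2a-1}\prod_{j=1}^n\frac{j^2}{|j^2-2|}=O(1/a).$$

The positive and negative parts of $\omega$ have the same mass, which is at least 1. Normalize them to obtain the distributions of $|U^0|$ and $|U^1|$, respectively, and choose each set uniformly given its size. The two estimates give the claims about $U^0$, and $U^1$ is never empty.

The first $n+1$ moments of the two sizes agree. They determine the probability of containing any given set of at most $n+1$ elements, so $U^0$ and $U^1$ are $(n+1)$-equivalent. ∎

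The second ingredient is a standard fact about codes.

**Lemma 2.2.** *For every even $G\ge2$ there are $G/20$-equivalent random sets $X,Y\subseteq[G]$ such that $|y\setminus x|\ge G/20$ for all $x\in\operatorname{supp}X$ and $y\in\operatorname{supp}Y$.*

*Proof.* Let $n=G/2$. By the entropy bound, a Hamming ball of radius $n/10$ in $\mathbb F_2^n$ has volume $V<2^{n/2}$. Take a maximal linear code with no nonzero word of weight at most $n/10$. The balls around its words cover $\mathbb F_2^n$, so its dual $\mathcal C$ has at most $V$ words.

Since $V^2<2^n$, some coset of $\mathcal C$ is at distance more than $n/10$ from $\mathcal C$. A uniform word of $\mathcal C$, or of this coset, is uniform on any set of at most $n/10$ coordinates. Replace each bit $b$ by the pair $(b,1-b)$. ∎

**Theorem 2.1.** *The information gap of Stochastic Set Packing is*
$$\Omega\Big(\min\Big\{\sqrt d,\ \frac{(d/k)^2}{\log^2(2d/k)}\Big\}\Big),$$
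*even with unit values.*

*Proof.* We build a good instance $I$, whose items encode samples of $X$, and a bad instance $I'$, whose items encode samples of $Y$. There will be items avoiding any typical union of good outcomes, but no item avoiding even one bad outcome.

Let $q\le\sqrt d$ be an integer larger than a suitable constant. Set
$$w=\lceil\log q\rceil,\qquad G=2\Big\lfloor\frac d{2wq}\Big\rfloor\ge\frac d{2wq},\qquad a=\lceil200C_0\rceil,\qquad T=\lfloor\eta q\rfloor,$$
where $\eta>0$ is a small constant chosen below. Note that $Gw\ge q/2$. Take $U^0,U^1\subseteq\mathbb Z_q$ and $X,Y\subseteq[G]$ from the two lemmas.

**The instances.** The ground set is $[G]\times[w]\times\mathbb Z_q$, which has at most $d$ elements. The first index of an element is its *group*. Fix shifts $\sigma_{t,\ell}\in\mathbb Z_q$ for $t\in[T]$ and $\ell\in[w]$. The *$t$-bundles* of group $g$ are the $q$ disjoint sets
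$$\{(g,\ell,u+\sigma_{t,\ell}):\ell\in[w]\},\qquad u\in\mathbb Z_q .$$

For a set $O$, let $H_t(O)$ be the set of groups in which some $t$-bundle has more than $w/4$ elements in $O$. Call $O$ *admissible* if for every $t$ there is an $x\in\operatorname{supp}X$ with $|H_t(O)\setminus x|\le G/50$. Subsets of admissible sets are admissible.

Define a random set $R_t$ as follows.

1. Draw $z$ from $X$ in $I$, and from $Y$ in $I'$.
2. Independently for each group $g$, draw $U_{t,g}$ as $U^1$ if $g\in z$ and as $U^0$ otherwise. Include the $t$-bundles of $g$ indexed by $U_{t,g}$.
3. Add a *test set*, which contains each element independently with probability $1/q$.

There is a unit-value item $(t,O)$ for each $t\in[T]$ and each admissible $O$ with $|H_t(O)|\le G/100$. Its size is an independent copy of $R_t\setminus O$.

**Equivalence.** Let $K$ be a set of at most $\sqrt{q/a}\cdot G/20$ elements. At most $G/20$ groups contain more than $\sqrt{q/a}$ elements of $K$. In any other group, Lemma 2.1 shows that the distribution of $R_t\cap K$ does not depend on $z$. The groups are independent given $z$, so the conditional distribution of $R_t\cap K$ depends on at most $G/20$ coordinates of $z$. By Lemma 2.2, the instances are $k$-equivalent whenever
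$$k\le\frac{d}{40w\sqrt{aq}}.\tag{1}$$

**The bad instance.** Let the first item be $(t,O)$, and let $y$ be the sample of $Y$ that it draws. Consider any later item $(t',O')$. Choose $x\in\operatorname{supp}X$ with $|H_t(O')\setminus x|\le G/50$. At least
$$G/20-G/100-G/50=G/50$$
groups of $y$ lie outside $H_t(O)\cup H_t(O')$.

In each such group the first item drew a $t$-bundle, and at least $w/2$ elements of that bundle lie outside $O\cup O'$. So at least $Gw/100\ge q/200$ occupied elements lie outside $O'$. The test set of the later item hits one of them with probability at least $1-e^{-1/200}$.

Hence every policy for $I'$ makes at most 202 attempts in expectation. This holds for all shifts and with any number of copies of each item.

**The good instance.** Draw $R_1,\dots,R_T$ independently, and let $O_t=R_1\cup\dots\cup R_t$, with $O_0=\emptyset$. At stage $t$ the policy inserts $(t,O_{t-1})$ if this item exists, and stops otherwise. It never overflows. We show that, for independent uniform shifts, all $T$ items exist with probability at least $1/2$.

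Call a group *spoiled* if, for some $t$, one of its $t$-bundles has more than $w/4$ elements covered by test sets or by bundles drawn at stages other than $t$. Let $\epsilon=2^{-13}$ and $\eta\le\epsilon$. By Markov's inequality, a group $g$ has $\sum_s|U_{s,g}|>\epsilon q$ with probability at most $C_0\eta/\epsilon$.

Condition on sets $U_{s,g}$ of total size at most $\epsilon q$, and on the shifts of the stages other than $t$. The $w$ elements of a fixed $t$-bundle are then covered independently, each with probability at most $\epsilon+T/q\le2\epsilon$. More than $w/4$ of them are covered with probability at most
$$2^w(2\epsilon)^{w/4}=4^{-w}\le q^{-2}.$$
A group has $Tq$ bundles over all stages. It is therefore spoiled with probability at most $C_0\eta/\epsilon+\eta$, and we choose $\eta$ to make this at most $1/400$. With probability at least $3/4$, at most $G/100$ groups are spoiled.

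Let $x_t$ be the sample of $X$ at stage $t$. Given $x_t$, each $g\notin x_t$ has $U_{t,g}\neq\emptyset$ independently with probability at most $1/200$. By Hoeffding's inequality, every stage has at most $G/100$ such groups, except with probability $Te^{-G/20000}$. This is at most $1/4$ for large $q$, since $G\ge q/(2w)$.

Suppose both events hold. An unspoiled group is not in $H_t(O_{t-1})$, and it is in $H_t(O_T)$ only if $U_{t,g}\ne\emptyset$. Thus, for every $t$,
$$|H_t(O_{t-1})|\le G/100\qquad\text{and}\qquad|H_t(O_T)\setminus x_t|\le G/50 .$$
So all $T$ items exist. By averaging, some choice of shifts gives $ADAPT(I)\ge T/2=\Omega(q)$.

**The choice of $q$.** Let $\rho=d/k$ and $q=\lfloor\delta\min\{\sqrt d,\rho^2/\log^2(2\rho)\}\rfloor$, where $\delta=1/(6400a)$. If $q$ is below the required constant, the theorem is trivial. Otherwise $q\le\rho^2$ gives $w\le2\log(2\rho)$. Hence $40w\sqrt{aq}\le\rho$, which is (1). ∎

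## 3 Limitations in the general case

Real sizes can hide a difference from almost all the coordinates. We begin with a replacement for Lemma 2.2, based on the classical argument that cyclic polytopes are neighborly.

**Lemma 3.1.** *For integers $k,s\ge1$ there are $k$-equivalent random vectors $X,Y$ with $k+2s$ positive integer coordinates and disjoint finite supports, with the following property. For any distinct $z,z'\in\operatorname{supp}X\cup\operatorname{supp}Y$, we have $z_j>z'_j$ for at least $s$ indices $j$.*

*Proof.* For each $R\subseteq[k+2s]$ of size $2s$, define a vector $w^R$ supported on $R$ by $w^R_j=1/\prod_{i\in R\setminus\{j\}}(j-i)$. Then $\sum_jw^R_jj^e$ equals 0 for $0\le e\le2s-2$ and equals 1 for $e=2s-1$.

Let $X$ be the sum of $w^R$ over a uniformly random family of even cardinality. Define $Y$ in the same way with odd cardinality. The functional $\sum_jz_jj^{2s-1}$ recovers the cardinality, so the supports are disjoint. For $|K|=k$, adding or removing $R=[k+2s]\setminus K$ changes the parity and leaves the coordinates in $K$ unchanged. So $X$ and $Y$ are $k$-equivalent.

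Let $u=z-z'\ne0$ and $P=\{j:u_j>0\}$, and suppose $|P|\le s-1$. Then $\sum_ju_j\prod_{i\in P}(j-i)^2=0$, which forces $u$ to vanish outside $P$. Now $\sum_ju_j=0$ gives $u=0$, a contradiction. Finally, scale and translate both vectors to make their entries positive integers. ∎

The plan is to let items leave tiny loads shaped like $X$ or $Y$, and to test these loads occasionally with an entry close to 1. (Tiny and unit entries are combined in a similar way in [7, Theorem 8.1].) The difficulty is that a policy can escape a bad load by skipping a few items. We therefore use many time scales, so that these small losses compound.

**Theorem 3.1.** *Let $h=\lfloor(d-k)/16\rfloor$. The information gap of General Stochastic Packing is at least $h^2/(6d)$, even with unit values and sizes in $[0,1]^d$. Hence it is $\Omega(1+(d-k)^2/d)$.*

*Proof.* Assume $h\ge1$. Take $X,Y$ from Lemma 3.1 with $s=4h$, and pad them with zeros to length $d$. Call the padding coordinates *clocks*; there are at least $8h$ of them. Set
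$$M=4d^2,\qquad L=M^M,\qquad \gamma=\frac1{4d},\qquad \gamma_m=\frac{\gamma}{M^{M-m+1}},\qquad p=\frac h{4L}.$$

**The instances.** A *label* is a sequence $a=(x_1,t_1,\dots,x_M,t_M)$ with $t_m\in[M]$ and $x_m\in\{0\}\cup\operatorname{supp}X\cup\operatorname{supp}Y$. It is *proper* if no $x_m$ lies in $\operatorname{supp}Y$. Its *time* is $(t_1,\dots,t_M)$, and times are ordered lexicographically.

Replacing each $x_m$ by its $j$-th coordinate turns $a$ into a word of integers. List all such words in decreasing lexicographic order. If the word of $a$ in coordinate $j$ is the $n$-th, put $\lambda_j(a)=(2L)^{-n}$. These *levels* are at most $1/(2L)$, and distinct levels differ by a factor of at least $2L$.

There is a unit-value item $(a,O)$ for each proper label $a$ and each $O\subseteq[d]$ with $|O|\le h$. Its size is generated as follows.

1. With probability $\gamma_m$ there is a *jump at depth $m$*; these events, for $m\in[M]$, are mutually exclusive. The *perturbed label* $a'$ is then $a$ with $x_m$ replaced by a sample $Z$. We draw $Z$ from $X$ in $I$ and from $Y$ in $I'$. If there is no jump, $a'=a$.
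2. Put $S_j=\max\{\lambda_j(a),\lambda_j(a')\}$ for $j\notin O$, and $S_j=0$ for $j\in O$.
3. Independently, with probability $p$, *test* a uniformly random $j\in[d]$: if $j\notin O$, raise $S_j$ to $1-\lambda_j(a)/2$.

Since $S_j$ depends on $Z$ only through $Z_j$, the instances are $k$-equivalent.

**The good instance.** A *node at depth $m$* is a sequence $\tau\in[M]^{m-1}$. Its *block* consists of the $M^{M-m+1}$ times beginning with $\tau$. The policy stores a vector $x(\tau)$ at each node, initially 0, and visits the $L$ times in order.

At time $t$ it inserts $(a,O)$, where $a$ has time $t$ and $x_m=x(t_1,\dots,t_{m-1})$, and $O$ is the set of coordinates tested so far. It stops if $|O|>h$. After a jump at depth $m$, let $\tau=(t_1,\dots,t_{m-1})$. If $x(\tau)=0$, the policy sets $x(\tau)=Z$. Otherwise it skips the rest of the block of $\tau$.

Let $b$ be the current label, and let $a$ be the label or perturbed label of an earlier item. Let $m$ be the first index at which their times differ, so that $t_m(a)<t_m(b)$. For $i\le m$, the two times share their node at depth $i$. A second jump at that node would have ended its block, so $x_i(a)\in\{0,x_i(b)\}$. Hence $\lambda_j(a)<\lambda_j(b)$ for every $j$.

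An untested coordinate therefore carries load at most $L\cdot\lambda_j(b)/(2L)=\lambda_j(b)/2$ before the current item. So the item fits whether or not it makes a test. A tested coordinate receives no further load.

Sample the jumps and tests for all $L$ times in advance. A given time is missed only in two cases:

- For some $m$, its block at depth $m$ contains two jumps at depth $m$. This has probability at most $M\gamma^2/2=1/8$.
- There are more than $h$ tests. This has probability at most $1/4$.

So $ADAPT(I)\ge L/2$.

**The bad instance.** Allow any number of copies of each item. Call an attempt with label $b$ *safe* if, for every label or perturbed label $a$ of an earlier item, fewer than $4h$ coordinates satisfy $\lambda_j(a)\ge\lambda_j(b)$.

At an unsafe attempt, at least $2h$ such coordinates lie outside the sets $O$ of both items involved. Each carries load at least $\lambda_j(b)$, so testing it causes an overflow. The expected number of unsafe attempts is therefore at most
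$$\frac{d}{2hp}=\frac{2dL}{h^2}.\tag{2}$$

If the attempt is safe, then every such $a$ satisfies the following.

(i) The time of $a$ is strictly earlier than that of $b$. Otherwise $\lambda_j(a)\ge\lambda_j(b)$ on all clocks.

(ii) If $a$ and $b$ agree on $(x_1,t_1,\dots,x_{m-1},t_{m-1})$ and $x_m(a)\ne0$, then $x_m(b)=x_m(a)$. Otherwise $x_m(a)$ exceeds $x_m(b)$ in at least $4h$ coordinates, by Lemma 3.1.

For a prefix $u=(x_1,t_1,\dots,x_{m-1},t_{m-1})$, a *$u$-attempt* is a safe attempt whose label begins with $u$. For $1\le m\le M+1$, let $f_m$ be the supremum of the expected number of future $u$-attempts, over all such prefixes, histories and policies. By (i), $f_m\le M^{M-m+1}$.

Let $m\le M$. If a $u$-attempt jumps at depth $m$, its perturbed label has $x_m\in\operatorname{supp}Y$. Item labels are proper, so by (ii) no further $u$-attempt is possible. The probability that some future $u$-attempt jumps at depth $m$ therefore equals $\gamma_m$ times the expected number of future $u$-attempts.

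Along the $u$-attempts, $t_m$ never decreases by (i), and $x_m$ changes at most once by (ii). So they form at most $M+1$ consecutive runs with constant $(x_m,t_m)$. Conditioned on the history at its start, a run contains a jump at depth $m$ with probability at most $\beta=\gamma_mf_{m+1}\le\gamma/M$. Consequently
$$\gamma_mf_m\le1-(1-\beta)^{M+1}\le(M+1)\beta\Big(1-\frac{M\beta}3\Big)\le\frac{(M+1)\beta}{1+M\beta/3}.$$
The middle step uses three terms of inclusion–exclusion and $M\beta\le1$.

Put $\phi_m=M^{M-m+1}/f_m$. Then $M\beta=\gamma/\phi_{m+1}$, and the inequality becomes
$$\phi_m\ge\frac M{M+1}\Big(\phi_{m+1}+\frac\gamma3\Big).$$
Iterating gives $\phi_1\ge M\gamma/(3e)\ge d/9$. So the expected number of safe attempts is at most $f_1\le9L/d\le dL/h^2$.

Together with (2), every policy for $I'$ makes at most $3dL/h^2$ attempts in expectation. Comparing this with $L/2$ proves the theorem. ∎

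## 4 Coupling equivalent sizes

Both upper bounds use the following lemma.

**Lemma 4.1.** *There is a constant $C_1\ge1$ such that, for $k\ge1$, any two finitely supported $k$-equivalent vectors $X,Y\in\mathbb R_+^m$ can be coupled with*
$$\mathbf E\|X-Y\|_\infty\le C_1\frac m{k^2}\,\mathbf E\|X\|_1 .$$

We use quantum query algorithms only as a way of constructing low-degree functions. Three known facts suffice. The entries of the input come from a finite alphabet.

- **(Q1)** After $Q$ queries, the probability of each output is a sum of functions of at most $2Q$ entries each [4]. The proof is the same for every alphabet: a query adds at most one entry to each term of an amplitude.
- **(Q2)** The largest of $N$ entries can be found with probability at least $0.95$ using $O(\sqrt N)$ queries [8].
- **(Q3)** Given that at most $s$ of $m$ entries are marked, all of them can be found with certainty using $O(\sqrt{ms})$ queries ([9]; see [2, Lemma 3.2]).

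The idea of approximating a vector by searching for its large entries appears in Heinrich [11]. Choosing the threshold as a quantile appears in [2].

*Proof.* Fix an integer $s\ge1$. We describe an algorithm that makes $O(\sqrt{ms})$ queries to $x\in\mathbb R_+^m$ and outputs $\hat x$ with
$$\mathbf E\|x-\hat x\|_\infty\le3\|x\|_1/s.\tag{3}$$
If $m\le100s$, read all of $x$. Otherwise, let $x_{(1)}\ge x_{(2)}\ge\cdots$ be the sorted entries.

In one trial, sample $\lceil m/(10s)\rceil\le0.11m/s$ positions with replacement and apply (Q2) to them. The sample meets the top $s$ positions with probability at most $0.11$. It misses the top $100s$ positions with probability at most $e^{-10}$. So the result lies in $[x_{(100s)},x_{(s)}]$ with probability at least $0.8$.

Let $\theta$ be the median of $2s+1$ trials. By Hoeffding's inequality, $\theta$ lies in this interval except with probability $e^{-0.36s}\le2/s$. Apply (Q3), with bound $100s$, to the entries exceeding $\theta$, stopping at its query limit. Read the entries found, and set the other entries of $\hat x$ to zero.

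If $\theta$ lies in the interval, the error is at most $x_{(s)}\le\|x\|_1/s$. In every case it is at most $\|x\|_1$. This proves (3).

Now take $s=\lfloor ck^2/m\rfloor$, with the constant $c$ so small that at most $k/2$ queries are made. If $s=0$, any coupling works, since $\mathbf E\|X\|_1=\mathbf E\|Y\|_1$. Otherwise, let $f$ be 1-Lipschitz for $\|\cdot\|_\infty$. By (Q1), the function $x\mapsto\mathbf Ef(\hat x)$ has the same mean under $X$ and $Y$. By (3),
$$|\mathbf Ef(X)-\mathbf Ef(Y)|\le6\,\mathbf E\|X\|_1/s .$$
By Kantorovich duality, the supremum of the left side over $f$ equals the minimum of $\mathbf E\|X-Y\|_\infty$ over couplings. ∎

## 5 Transferring an adaptive policy

We follow a simulated run of an optimal policy and insert a random sample of its items. A similar device is used for stochastic probing in [10]. In the next lemma the capacities need not be 1.

**Lemma 5.1.** *Let $I,I'$ have the same items and the same values, all at most $\bar v$. Suppose the sizes $S(i),S'(i)$ of each item are coupled with a "defect" $D(i)\ge0$ satisfying $\mathbf ED(i)\le\delta_i$. Suppose also that, for some $B\ge1$:*

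*(a) any set of items that fits in $I$ and has total defect below 1 also fits in $I'$;*

*(b) under any policy for $I$, the expected sum of $\delta_i$ over the attempted items is at most $B$.*

*Then $ADAPT(I)\le8B\cdot ADAPT(I')+4B\bar v$.*

*Proof.* Simulate an optimal policy $\pi$ for $I$, of value $A$. When it requests item $i$, toss a coin with heads probability $\alpha=1/(4B)$.

- On heads, insert $i$ in $I'$ and draw $(S(i),D(i))$ conditionally on the observed $S'(i)$.
- On tails, draw the whole triple privately.

In both cases report $S(i)$ to $\pi$. The triple is independent of the coin. Quit as soon as the total defect of the heads items reaches $1/2$.

By (b) and Markov's inequality, we quit with probability at most $2\alpha B=1/2$. Afterwards $\pi$ could earn at most $A$ in expectation, so the steps actually simulated earn it at least $A/2$. The steps with $D(i)\ge1/2$ number at most $2B$ in expectation.

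By (a), any other item that fits in the simulation also fits in $I'$ if its coin shows heads. Hence $ADAPT(I')\ge\alpha(A/2-2B\bar v)$. ∎

**Theorem 5.1.** *The information gap of Stochastic Set Packing is $O(\min\{\sqrt d,(d/k)^2\})$.*

*Proof.* The bound $O(\sqrt d)$ is from [7]. For the other bound, couple the sizes by Lemma 4.1. Let
$$D(i)=\|S(i)-S'(i)\|_\infty\in\{0,1\},\qquad \delta_i=C_1(d/k^2)\,\mathbf E\|S(i)\|_1 .$$
Then (a) is immediate. The attempted items have total size at most $2d$, so (b) holds with $B=2C_1d^2/k^2$. Every item fits alone, so the largest value is at most $ADAPT(I')$. Apply Lemma 5.1. ∎

With real sizes, even a tiny defect can cause an overflow. We will confine the defects to a few coordinates and leave spare capacity there. Let $I_J$ denote $I$ with the capacity lowered to $2/3$ on $J\subseteq[d]$.

**Lemma 5.2.** *Let all values be at most $\bar v$, let $1\le m\le d$, and let $A^*=\max_{|J|=m}ADAPT(I_J)$. Then*
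$$ADAPT(I)=O(1+m^2/d)\,(A^*+\bar v).$$

*Proof.* Run an optimal policy for $I$. Call an item *early* if it fits and leaves fewer than $m$ coordinates with load above $1/3$. Let $E$ be the expected value of the early items. After the first item that is not early, either the run has ended or some $m$ coordinates have less than $2/3$ left. Thus
$$ADAPT(I)\le E+\bar v+A^*.$$

For an early step $t$, let $e_{t,j}$ be the increase in $\max\{\text{load}_j-1/3,\,0\}$, and let $e_t=\sum_je_{t,j}$. Then $\sum_te_t\le m$. Any set $F$ of early steps has load at most $1/3+\sum_{t\in F}e_{t,j}$ in coordinate $j$.

Choose a uniformly random $J$ of size $m$. Simulate the run, inserting each requested item into $I_J$ with probability $\alpha=\min\{1,d/(6m^2)\}$ and otherwise sampling its size privately. After a real overflow, continue the simulation privately. The simulated run is independent of $J$ and of the coins.

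Fix the run, and condition on an early step $t$ being selected. Consider the sum of $e_{s,j}$ over selected $s\le t$ and $j\in J$. Its expectation is at most $(m/d)(\alpha m+e_t)$. The item earns its value unless this sum exceeds $1/3$, which happens with probability at most $1/2+3me_t/d$. Summing over $t$ gives
$$A^*\ge\alpha\,(E/2-3\bar vm^2/d),$$
and the lemma follows. ∎

**Theorem 5.2.** *The information gap of General Stochastic Packing is $O(1+(d-k)^2/d)$.*

*Proof.* Let $r=d-k$. The case $r=0$ is trivial, and for $r>d/2$ the $O(d)$ bound of [7] suffices. So let $1\le r\le d/2$.

Cap all size coordinates at 2. This changes neither the optima nor the equivalence. Let
$$W=\max_iv_i\Pr[i\text{ fits alone}]\le ADAPT(I').$$
Items that fit alone with probability below $1/2$ receive at most two attempts in total, in expectation, so they contribute at most $2W$. Delete them; a policy can simulate them privately. The remaining values are at most $\bar v=2W$.

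By Lemma 5.2 with $m=2r$, it suffices to prove $ADAPT(I_J)=O(ADAPT(I')+\bar v)$ whenever $|J|=2r$.

Couple $S(i)$ and $S'(i)$ so that they agree outside $J$. Conditioned on these $d-2r$ coordinates, their restrictions to $J$ are $r$-equivalent, because $(d-2r)+r=k$. Applying Lemma 4.1 conditionally, we obtain a coupling in which $D(i)=3\|S(i)-S'(i)\|_\infty$ has mean at most
$$\delta_i=\frac{6C_1}{r}\sum_{j\in J}\mathbf ES_j(i).$$

The spare capacity $1/3$ on $J$ gives condition (a) for the pair $I_J,I'$. The attempted items have total size at most 3 in each coordinate, so (b) holds with $B=36C_1$. Lemma 5.1 completes the proof. ∎

## 6 Policies that know only the marginals

Instances with very different optima may still share an optimal policy, as the examples in [7, Section 6] do. Here we show that our bounds also govern the choice of a policy. A *class* is a $k$-equivalence class of GP instances, or of SP instances.

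**Theorem 6.1.** *For GP or SP, let $\ell$ and $u$ be the orders of the adaptive lower and upper bounds in Section 1.2.*

*(a) There is a class in which every policy, even a randomized one, earns $O(ADAPT/\ell)$ on some member.*

*(b) For every class there is a single policy, not necessarily efficient, that earns $\Omega(ADAPT/u)$ on every member.*

*Proof.* (a) We may assume that $\ell$ exceeds a large constant. Take $I,I'$ from Theorem 2.1 or 3.1, and replace each item by $n$ copies. Give one uniformly random copy of each item its distribution from $I$, and give the others their distribution from $I'$. All the resulting instances are $k$-equivalent and have optimum at least $ADAPT(I)$.

If all copies were bad, any policy would make at most $N=O(ADAPT(I)/\ell)$ attempts in expectation, regardless of $n$. Couple the real run with this run until the first attempt of a good copy. Such an attempt occurs with probability at most $N/n$.

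Each of the finitely many distributions has $\mathbf E\|S\|_1\ge\mu$, for some $\mu>0$ independent of $n$. So the expected value earned from that attempt onward is at most $2d/\mu$. The policy therefore earns at most $N+2dN/(\mu n)$ on average over the instances. Take $n\ge2d/\mu$.

(b) The algorithms of [7] give the factors $O(d)$ and $O(\sqrt d)$. For the other bounds, let $\mathcal D_i$ be the set of distributions allowed for item $i$ in the class. For remaining items $F$ and remaining capacity $c$, define $V(\emptyset,c)=0$ and
$$V(F,c)=\max_{i\in F}\ \inf_{\nu\in\mathcal D_i}\ \mathbf E_{S\sim\nu}\big[\mathbf 1\{S\le c\}\,(v_i+V(F\setminus\{i\},c-S))\big].$$
By induction, the policy that chooses a maximizing item earns at least the initial value $V_0$ on every member.

Now choose a nearly minimizing $\nu$ for each $(F,c,i)$. For any $\epsilon>0$, this gives a process with state-dependent distributions in which no policy earns more than $V_0+\epsilon$.

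The proof of Lemma 5.1 applies with this process in place of $I'$. At each step we use the coupling for the current distribution, and the bounds $\delta_i$ in Theorems 5.1 and 5.2 depend only on $I$. Hence $ADAPT(I)=O(u)\,V_0$ for every member $I$. ∎

## 7 Non-adaptive policies

Finally, we show that the large gaps for $k\ge\sqrt d$ are caused by adaptivity.

**Theorem 7.1.** *The supremum of $NONADAPT(I)/NONADAPT(I')$ over $k$-equivalent GP instances with nonzero optima is $\Theta(1+d/k^2)$.*

*Proof.* For the lower bound, let $a=\lfloor d/(2k^2)\rfloor$; we may assume $a\ge2C_0$. Apply Lemma 2.1 with $q=d$. Take $n=\lfloor a/(2C_0)\rfloor$ unit-value items, each of size 1 on a random set $U$ and $1/n$ elsewhere. If $U$ is distributed as $U^0$, all the items fit with probability at least $1/2$. If it is distributed as $U^1$, no two items fit together. The ratio is at least $n/2$.

For the upper bound, note that the total sizes of a fixed set of items in $I$ and $I'$ are $k$-equivalent. By [12], its two overflow probabilities differ by a factor at most $\kappa=O(1+d/k^2)$.

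Let $A=NONADAPT(I)$. Define $W$ as in Theorem 5.2, so that $W\le NONADAPT(I')$. Let $F$ be the longest prefix of an optimal ordering for $I$ that fits with probability at least $1/2$. Then $A\le v(F)+W+A/2$, and each item of $F$ has value at most $2W$.

Partition $F$ greedily into $m=\lceil2\kappa\rceil$ parts, each of value at least $v(F)/m-2W$. By independence, some part fits in $I$ with probability at least $2^{-1/m}\ge1-1/m$. That part fits in $I'$ with probability at least $1/2$. Therefore $NONADAPT(I')\ge v(F)/(2m)-W$, and so $A=O(\kappa)\,NONADAPT(I')$. ∎
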